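\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem*{obs*}{Observation}
\newtheorem*{claim*}{Claim}

\begin{document}

\title{Markovian Network Interdiction\\ without Graph Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Network Interdiction, Markov Chain, Unreactive Evader, Vertex Cover,
Vertex Splitting, NP Hard}

\begin{abstract}
In Unreactive Markovian Evader Interdiction (UME), a limited number of sensors
must be positioned on a network to catch evaders who move as Markov chains.
Gutfraind and Ahmadizadeh used the Four Color Theorem to prove that with $2$
evaders it is NP-hard even to decide whether capture can be made certain. We
prove this directly from Vertex Cover on general graphs, with no coloring and
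no probability estimate. Each vertex becomes a path of three nodes; one evader
moves inside these paths and the other moves between them. The hard instances
have perfect sensors, an undirected unweighted graph and non-retreating
evaders.
\end{abstract}

\maketitle

\section{Introduction}

A network interdiction problem asks where to put a few sensors so that
``evaders'' crossing a network are likely to meet one. For example, a customs
agency may know how smuggled cargo tends to be forwarded from each port, yet
have scanners for only some of the ports. If the cargo moves as a Markov chain
and its motion does not depend on the position of the scanners, the agency
faces the Unreactive Markovian Evader Interdiction problem (UME) of Gutfraind,
Hagberg and Pan \cite{GHP}.

UME was proved NP-hard in \cite{GHP} for an unbounded number of evaders.
Gutfraind and Ahmadizadeh \cite{GA} brought the number down to $2$, and their
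proof applies already to the question of whether capture can be made certain.
It rests on the hardness of Planar Vertex Cover and on a polynomial-time
version of the Four Color Theorem. Johnson and Gutfraind
\cite[Theorem~6]{JG} later gave a short reduction from Vertex Cover showing
that maximizing the capture probability is NP-hard with $1$ evader, and hence
with $2$. They compare the capture probability of a random walk, which may
revisit nodes, with a threshold below $1$. That argument does not cover
certain capture, which for $1$ evader is decidable in polynomial time
\cite[Theorem~7]{JG}; for certain capture of $2$ evaders they refer to
\cite{GA}. The related problem of separating two terminals in two digraphs at
once is shown to be W[1]-hard, by a more elaborate reduction, in \cite{DJO}.

We recall the model. There is a graph $G(V,E)$, a budget $B$, and an
efficiency $d_{ij}\in[0,1]$ for each edge. Evader $k$ occurs with probability
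$w^{(k)}$, starts from a distribution $\mathbf{a}^{(k)}$, moves along the
edges with transition matrix $\mathbf{M}^{(k)}$, and leaves the network at a
target node $t_{k}$. In UME on nodes one chooses a set $Q\subseteq V$ with
$|Q|\leq B$, and an evader moving from $i\in Q$ to $j$ is caught with
probability $d_{ij}$. The quantity to be maximized is
\[
\langle J\rangle=\sum_{k}w^{(k)}J^{(k)},\qquad
J^{(k)}=1-\Pr(\text{evader $k$ reaches $t_{k}$ uncaught}).
\]
An evader is \emph{non-retreating} if each of its moves strictly decreases its
distance to its target \cite[Section~4.3]{GHIP}.

Our purpose is to show that the theorem of \cite{GA}, including certain
capture and the restrictions listed there, needs only a count of sensors in
sets of three nodes. The one outside fact used in the proof is the NP-hardness
of Vertex Cover.

\section{Two evaders make UME NP-hard}

Given a graph $G'(V',E')$ and an integer $B'$, it is NP-hard to decide whether
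$G'$ has a \emph{vertex cover}, that is, a set of vertices meeting every edge,
of size at most $B'$ \cite{Karp}. As in \cite{GA}, we turn each edge into a
route that visits its two ends and then a target. One Markov chain can
generate all these routes as long as no node comes first on one route and
second on another. In \cite{GA} such conflicts are resolved by coloring. Here
we give each vertex a separate copy for each of the two roles, and use the
remaining evader to tie the copies together.

The underlying graph operation, replacing a vertex by a path of three, is well
known. It is the inverse of the folding rule for vertices of degree two
\cite{CKJ}, and it appears in other reductions from Vertex Cover, such as
\cite{GKLM}.

\begin{thm}\label{thm:main}
UME on nodes is NP-hard with $2$ evaders. Moreover, it is NP-hard to decide
whether $\langle J\rangle=1$ can be attained within the budget, even when the
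graph is undirected and unweighted, all efficiencies equal $1$, and each of
the $2$ evaders is non-retreating and reaches its own target in two moves.
\end{thm}

\noindent\emph{Proof:} Take a Vertex Cover instance $G'(V',E')$, $B'$ with $n$
vertices and $m\geq1$ edges, and orient the edges arbitrarily. The following
two steps take polynomial time.

\medskip
\noindent Step 1: The network. The undirected graph $G$ has two targets
$t_{1},t_{2}$ and three nodes $v^{-},v^{0},v^{+}$ for each $v\in V'$. Its
edges are $v^{-}v^{0}$, $v^{+}v^{0}$, $v^{0}t_{1}$ and $v^{+}t_{2}$ for
$v\in V'$, and $u^{-}v^{+}$ for $(u,v)\in E'$. All efficiencies are $1$, and
$B=n+B'$.

\medskip
\noindent Step 2: The evaders. Each evader has weight $1/2$ and follows a
uniformly random route from its list (Fig.~\ref{fig:routes}):
\begin{align*}
\text{evader 1:}\quad & v^{-}\to v^{0}\to t_{1},\quad v^{+}\to v^{0}\to t_{1}
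 && (v\in V'),\\
\text{evader 2:}\quad & u^{-}\to v^{+}\to t_{2}
 && ((u,v)\in E').
\end{align*}
Both are Markov chains. If $z_{u}$ is the out-degree of $u$, then
$a^{(1)}_{v^{\pm}}=1/(2n)$, $a^{(2)}_{u^{-}}=z_{u}/m$, and
$M^{(2)}_{u^{-}v^{+}}=1/z_{u}$ for $(u,v)\in E'$; the other listed moves have
probability $1$, and all remaining entries are $0$. Both are non-retreating,
since no route starts at a neighbor of its target.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\node (up) at (0,0) {$u^{+}$};
\node (u0) at (1.5,0) {$u^{0}$};
\node (um) at (3,0) {$u^{-}$};
\node (vp) at (5,0) {$v^{+}$};
\node (v0) at (6.5,0) {$v^{0}$};
\node (vm) at (8,0) {$v^{-}$};
\node (t1) at (4,1.2) {$t_{1}$};
\node (t2) at (5,-1.2) {$t_{2}$};
\foreach \x/\y in {up/u0,um/u0,vp/v0,vm/v0,u0/t1,v0/t1} \draw[->] (\x)--(\y);
\foreach \x/\y in {um/vp,vp/t2} \draw[->,dashed] (\x)--(\y);
\end{tikzpicture}
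\caption{\label{fig:routes}The moves of evader 1 (solid) and evader 2 (dashed)
when $G'$ is a single edge $(u,v)$.}
\end{figure}

\begin{obs*}
The sensors are perfect and every route has positive probability. So
$\langle J\rangle=1$ iff $Q$ contains one of the first two nodes of every
route.
\end{obs*}

\begin{claim*}
$G'$ has a vertex cover of size at most $B'$ iff some $Q$ with $|Q|\leq n+B'$
attains $\langle J\rangle=1$.
\end{claim*}

\noindent\emph{Justification:} Given a cover $C$, put sensors on $v^{-}$ and
$v^{+}$ for $v\in C$, and on $v^{0}$ for $v\notin C$. These $n+|C|$ sensors
meet every route.

Conversely, let $Q$ attain $\langle J\rangle=1$, and put
$C=\{v\in V' : v^{-}\in Q\text{ or }v^{+}\in Q\}$. Since $Q$ catches
evader~2, $C$ is a vertex cover. Since $Q$ catches evader~1, it meets both
$\{v^{-},v^{0}\}$ and $\{v^{+},v^{0}\}$ for every $v$. It therefore contains
at least one of $v^{-},v^{0},v^{+}$, and at least two of them if $v\in C$.
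Hence $n+|C|\leq|Q|$. This proves the claim and the theorem.\qed

\section{Discussion}

Theorem~\ref{thm:main} includes the four restrictions listed in \cite{GA}: two
evaders, unit efficiencies, an undirected unweighted graph, and non-retreating
motion. For certain capture the number of evaders cannot be lowered unless
P${}={}$NP \cite[Theorem~7]{JG}. The instances in \cite{GA} also have a single
target, whose removal leaves a planar graph, and that paper notes that hardness
passes to sensors on edges. These points are not part of the theorem, but the
same reduction accommodates each of them.

\emph{A single target.} Merging $t_{1}$ and $t_{2}$ into one node $t$ does not
affect the Claim. The routes still have two moves and, as in \cite{GA}, the
distance to $t$ never increases along them. To make it strictly decrease, at
the price of a third move, subdivide each edge $v^{+}t$ by a node $p_{v}$ and
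each edge $v^{-}v^{0}$ by a node $q_{v}$. The distance to $t$ is then $1$ at
$v^{0}$ and $p_{v}$, $2$ at $v^{+}$ and $q_{v}$, and $3$ at $v^{-}$. A sensor
on $p_{v}$ or $q_{v}$ can be moved without loss to $v^{+}$ or $v^{-}$
respectively, so the Claim still holds.

\emph{Planarity.} Vertex Cover is NP-hard on planar graphs of maximum degree
$3$ \cite{GJ}. In a plane drawing of such a graph, however it is oriented, the
outgoing edges at each vertex are consecutive in the cyclic order. Each vertex
can thus be stretched into its path $v^{-}v^{0}v^{+}$ without crossings, and
$G$ with its targets removed is planar.

\emph{Sensors on edges.} Following \cite{GHP,JG}, replace each non-target node
$x$ by an edge $x'x''$, so that evaders start or arrive at $x'$ and depart
from $x''$. Keep all efficiencies equal to $1$. A sensor on $x'x''$ acts as a
sensor on $x$ did. Any other edge in use is crossed only out of some $x''$,
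and a sensor on it can be moved without loss to $x'x''$. The number of sensors
needed for certain capture is therefore unchanged, and UME on edges is NP-hard
with $2$ evaders as well.

\end{document}
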